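\documentclass[runningheads,11pt,a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Differentially-Private Regression under All Sign-Symmetric Penalties at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Differentially-Private Regression under All Sign-Symmetric Penalties}
\institute{}
\maketitle

\begin{abstract}
Genome-wide association studies (GWAS) rely on penalized regression because its error is governed by the penalty and not by the number of genetic variants. Under differential privacy, guarantees of this kind have been obtained separately for particular penalties, chiefly ridge and lasso. We give one polynomial-time $(\epsilon,\delta)$-differentially private procedure that covers every penalty depending only on the magnitudes of the coefficients. For every convex Lipschitz loss, every data distribution and every set of coefficient vectors closed under sign changes, its excess risk from $n$ records is at most the Rademacher complexity of that set at sample size $\epsilon n$, up to logarithmic factors and an additive $1/(\epsilon n)$. The procedure is not told the penalty, its strength or the scales of the features. For logistic regression on genotype indicators and their interactions, a variant releases ordinary regression coefficients, needs no screening step and adapts to rare variants. We show that the effective sample size $\epsilon n$ cannot be improved beyond logarithmic factors.
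\end{abstract}

\section{Introduction}

\subsection{Background on privacy and penalized regression in GWAS}
A GWAS records a phenotype together with a very large number of single nucleotide polymorphisms (SNPs). Models for the joint effect of many SNPs are fitted with a penalty, such as the lasso, the elastic net, or a group penalty over genes. Since Homer et al.~\cite{Homer} showed that aggregate statistics can reveal who took part in a study, such fits have become a natural target for differential privacy~\cite{DMNS}.

Yu, Rybar, Uhler and Fienberg~\cite{Yu} gave an end-to-end private method for regression with an arbitrary convex penalty. It combines objective perturbation~\cite{CMS,KST} with a private choice of the regularization parameters~\cite{CV}. Its noise grows with the number of features, and the authors applied it to five SNPs chosen by a preliminary screen. Without privacy, a well-chosen penalty makes the number of features almost irrelevant. This leaves a basic question: for which penalties does that benefit survive privacy?

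\subsection{Differentially private methods for high-dimensional regression}
Let $n$ be the number of records and $p$ the number of features, and ignore logarithms. For the ridge penalty and features of bounded Euclidean norm, Jain and Thakurta~\cite{JT} obtained an error that does not depend on $p$. Following Song et al.~\cite{Song}, Arora et al.~\cite{Arora} showed that the optimal high-dimensional rate for Lipschitz losses is $\norm{\theta}_2/\sqrt{\epsilon n}$. For the lasso and features with bounded entries, Talwar et al.~\cite{TTZ} and Asi et al.~\cite{Asi} treated smooth losses, and Bassily et al.~\cite{BGM} obtained $\norm{\theta}_1/\sqrt{\epsilon n}$ for non-smooth ones.

The general-purpose bounds that we know for other penalties depend polynomially on the dimension. They involve the Gaussian width of the constraint set~\cite{TTZ14,KJ}, or, for $\ell_q$ penalties with $1<q<2$, a term $\sqrt p/(\epsilon n)$~\cite{Asi,BGN}. Unequal feature scales are addressed by Mangold et al.~\cite{Mangold} through coordinate-wise regularity constants, and by Tanzawa and Sakata~\cite{TS} through anisotropic objective perturbation. Gu and Cai~\cite{GC} study the different problem of support recovery, under regularity and signal strength conditions.

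In Section~\ref{sec:main} we state our main result: a single private procedure matches the non-private Rademacher bound, at sample size $\epsilon n$, for all sign-symmetric penalties simultaneously and on every distribution. In Section~\ref{sec:alg} we describe the procedure and the privacy accounting behind it. In Section~\ref{sec:logistic} we specialize it to logistic regression so that it releases a coefficient vector. Finally, in Section~\ref{sec:gwas} we apply the result to polygenic models with interactions and prove a matching lower bound.

\section{Differentially-private regression with sign-symmetric penalties}
\label{sec:main}

We write $D\sim D'$ when two data sets of size $n$ differ in one record.

\begin{definition}[differential privacy]
A procedure $\mathcal K$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal K(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal K(D')\in S)+\delta$ for all $D\sim D'$ and all events $S$.
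\end{definition}

A record is a pair $(x,y)$ with $x\in\R^p$. We assume that features are stored with finitely many digits: each $x_j$ is a multiple of $2^{-b}$ with $|x_j|<2^{b+1}$. Only $\log(b+1)$ enters our error bounds, and $b=1074$ covers all double-precision numbers. The loss $\ell(s,y)\ge0$ is convex and $1$-Lipschitz in the prediction $s$, and $\ell(0,y)\le1$. Other constants are handled by rescaling. Logistic, hinge, absolute and quantile losses with $|y|\le1$ all qualify.

The records are drawn independently from an arbitrary distribution $P$. We write $Pg$ and $P_ng$ for the population and sample means of a function $g$. The risk of a predictor $f$ is $L(f)=P\ell(f(x),y)$, and $L(\theta)$ is the risk of $x\mapsto\theta^Tx$. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, $\epsilon n\ge2$, and
\[
m=\lceil\epsilon n\rceil,\qquad \Lambda=20\log\bigl(4np(b+1)/\delta\bigr).
\]
The notation $X\lesssim Y$ means $X\le\Lambda^CY$ for an absolute constant $C$. For independent $x_1,\dots,x_m$ drawn from $P$, define
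\[
r_j=\frac1m\,\E\Bigl(\sum_{i=1}^m x_{ij}^2\Bigr)^{1/2},\qquad
\rho_m(\theta)=\sum_{j=1}^p r_j|\theta_j| .
\]
Thus $r_j$ is the noise level of feature $j$ in a sample of size $m$. It satisfies
\begin{equation}\label{eq:rj}
r_j\le\min\Bigl\{P|x_j|,\ \sqrt{Px_j^2/m}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an $(\epsilon,\delta)$-differentially private procedure, given only the data, $\epsilon$, $\delta$, $b$ and $\ell$, whose output $\hat f$ satisfies
\[
\E L(\hat f)-L(\theta)\;\lesssim\;\rho_m(\theta)+\frac1m
\]
for every distribution $P$ and every $\theta\in\R^p$. It uses $\lesssim mnp(b+1)$ elementary real operations and $\lesssim mn$ one-dimensional convex optimizations.
\end{theorem}
\begin{proof}
The procedure is Algorithm~\ref{alg:main}. See Appendix~\ref{pf:main}. \qed
\end{proof}

Bounds of this shape are known without privacy from scale-invariant online learning~\cite{KKW}. We now explain why this one bound covers so many penalties. Call $\Theta\subset\R^p$ \emph{sign-symmetric} if changing the sign of any one coordinate maps $\Theta$ to itself. This holds for the sublevel sets of any penalty that depends only on $(|\theta_1|,\dots,|\theta_p|)$. Examples are the elastic net, bridge penalties, SLOPE, and group lasso penalties with overlapping or hierarchical groups. With independent uniform signs $\sigma_i$, let
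\[
\Rad_m(\Theta)=\E\sup_{\theta\in\Theta}\frac1m\sum_{i=1}^m\sigma_i\theta^Tx_i .
\]
The classical guarantee for non-private empirical risk minimization over $\Theta$ is an excess risk of order $\Rad_n(\Theta)$~\cite{BM}.

\begin{corollary}\label{cor:rad}
For every $P$ and every sign-symmetric $\Theta$, the same $\hat f$ satisfies
\[
\E L(\hat f)-\inf_{\theta\in\Theta}L(\theta)\lesssim\Rad_m(\Theta)+1/m .
\]
\end{corollary}
\begin{proof}
Put $w=\frac1m\sum_i\sigma_ix_i$ and fix $\theta\in\Theta$. By sign symmetry, $\sup_{\theta'\in\Theta}w^T\theta'\ge\sum_j|\theta_j||w_j|$. Khintchine's inequality gives $\E|w_j|\ge r_j/\sqrt3$. Hence $\rho_m(\theta)\le\sqrt3\,\Rad_m(\Theta)$. \qed
\end{proof}

For instance, H\"older's and Jensen's inequalities bound $\rho_m(\theta)$ by each of the following quantities, where $1/q+1/q'=1$ and the groups $G$ are any cover of the features.
\begin{center}
\renewcommand{\arraystretch}{1.35}
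\begin{tabular}{l@{\qquad}l}
\hline
lasso & $\norm{\theta}_1\max_j(Px_j^2)^{1/2}\,m^{-1/2}$\\
ridge & $\norm{\theta}_2(P\norm{x}_2^2)^{1/2}\,m^{-1/2}$\\
bridge, $1<q<\infty$ & $\norm{\theta}_q(P\norm{x}_{q'}^{q'})^{1/q'}\,m^{-1/\max\{q,2\}}$\\
group lasso & $\sum_G\norm{\theta_G}_2(P\norm{x_G}_2^2)^{1/2}\,m^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The first two rows recover the high-dimensional rates of~\cite{BGM} and~\cite{Arora} up to logarithms, with unknown second moments in place of known uniform bounds. The last two have no polynomial dependence on $p$, on the number of groups or on their sizes.

The predictor $\hat f$ need not belong to $\Theta$. This freedom is necessary, because private optimization constrained to the Euclidean ball already has error of order $\min\{1,\sqrt p/(\epsilon n)\}$~\cite{BST}.

For the absolute loss we can also compare $\hat f$ with the best possible non-private method.

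\begin{corollary}\label{cor:minimax}
Let $\ell(s,y)=|s-y|$. Let $\mathcal X$ be any set of feature vectors, and let $\Theta$ be convex and sign-symmetric with $|\theta^Tx|\le1$ on $\Theta\times\mathcal X$. Let $\mathcal M_m$ be the minimax expected excess risk relative to $\Theta$, over distributions on $\mathcal X\times[-1,1]$, of non-private procedures that see $m$ records and may output any predictor. Then on each of these distributions
\[
\E L(\hat f)-\inf_{\theta\in\Theta}L(\theta)\lesssim\mathcal M_m+1/m .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:minimax}. \qed
\end{proof}

\section{Selection mechanism and fitting procedure}
\label{sec:alg}

Like the private Frank--Wolfe method~\cite{TTZ}, our procedure selects one feature at a time by the exponential mechanism~\cite{MT}. It makes about $m$ selections, too many to pay for by ordinary composition. The next proposition charges a record only for its squared influence on the outcomes that are actually drawn.

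\begin{proposition}\label{prop:charge}
Let $Q$ and $Q'$ be two laws for a bounded number of adaptive draws from finite sets. Suppose that, given any history, the next draw satisfies $Q'(o)\propto e^{\zeta(o)}Q(o)$, where $\zeta$ may depend on the history and $|\zeta|\le\eta$. Suppose also that $\sum_t\zeta_t(o_t)^2\le V$ along every possible sequence of outcomes. Then
\[
\E_Q\,(Q'/Q)^\gamma\le e^{\gamma^2V}\qquad\text{for }1\le\gamma\le1/(2\eta).
\]
\end{proposition}
\begin{proof}
For $t\ge-1/2$ we have $e^{t-t^2}\le1+t$. For a single draw, this and Jensen's inequality give
\[
\E_Q\Bigl[\Bigl(\frac{Q'(o)}{Q(o)}\Bigr)^{\gamma}e^{-\gamma^2\zeta(o)^2}\Bigr]
=\frac{\E_Qe^{\gamma\zeta-\gamma^2\zeta^2}}{(\E_Qe^{\zeta})^\gamma}
\le\frac{1+\gamma\E_Q\zeta}{e^{\gamma\E_Q\zeta}}\le1 .
\]
So the product of the bracketed factors over all draws has expectation at most $1$. That product is at least $(Q'/Q)^\gamma e^{-\gamma^2V}$. \qed
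\end{proof}

Charging records individually, and retiring them when their budget is spent, is an established idea. It appears in private set cover~\cite{Gupta}, in refinements of the sparse vector technique~\cite{KMS,CL} and in R\'enyi filters~\cite{FZ}. The difficulty here is that a constant fraction of the records may be retired, and we must still predict well for people like them.

\subsection{Selecting a feature of limited frequency}
We split each feature into signed binary digits, $x_j=\sum_{l=-b}^b2^l\phi_{j,l}(x)$, where $\phi_{j,l}(x)\in\{0,\pm1\}$ is the sign of $x_j$ times the $l$th digit of $|x_j|$. Let $\Phi$ consist of all $\pm\phi_{j,l}$ and the zero function, so that $|\Phi|\le4p(b+1)$. Put $A=\lceil\log_2m\rceil$ and $J=A+1$. For each \emph{level} $k\in\{0,\dots,A\}$, let
\[
\Phi_k=\{\phi\in\Phi:P|\phi|\le4^k/m\},\qquad
\eta_k=\frac{\epsilon}{2^k\Lambda^3},\qquad\Delta_k=\frac{\Lambda}{\eta_k}.
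\]
The sets $\Phi_k$ are unknown to the procedure. Algorithm~\ref{alg:select} nevertheless competes with the best element of $\Phi_k$, while returning a digit that affects few records.

\begin{algorithm}[ht]
\caption{Selection at level $k$}\label{alg:select}
\begin{algorithmic}[1]
\REQUIRE For each record, an eligibility flag $z_i\in\{0,1\}$ and a weight $c_i$ with $|c_i|\le z_i$.
\STATE Put $\Gamma(\phi)=\sum_ic_i\phi(x_i)$, $N(\phi)=\sum_iz_i|\phi(x_i)|$ and $N_k=2n4^k/m+3\Delta_k$.
\FOR{$\tau=n,n-1,\dots,1$}
\STATE Give each $\phi\in\Phi$ the score $\min\{\Gamma(\phi)-\tau,\ N_k-N(\phi)\}$, and give $\bot$ the score $0$.
\STATE Draw from $\Phi\cup\{\bot\}$ with probability proportional to $\exp(\eta_k\cdot\text{score})$. If the result is not $\bot$, return it and stop.
\ENDFOR
\RETURN the zero function.
\end{algorithmic}
\end{algorithm}

In $m$ selections at level $k$, a typical record is affected about $4^k$ times. By Proposition~\ref{prop:charge} it can therefore afford $\eta_k\approx\epsilon/2^k$. The resulting error in $\Gamma/n$ is about $2^k/m$. This equals the sampling error of a digit of frequency $4^k/m$ in a sample of size $m$, which explains the form of Theorem~\ref{thm:main}.

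\subsection{Combining the selections}
Records that are affected too often are passed on to higher \emph{tiers} $a\in\{0,\dots,A\}$. Tier $a$ makes a selection in only a $2^{-a}$ fraction of the rounds, and weights it by $2^a$ to compensate.

In round $t\in\{1,\dots,m\}$, each pair $(k,a)$ appends an entry $\phi^t_{k,a}\in\Phi$ to its own public list. The lists determine the following functions of $x$:
\begin{gather*}
H^t_{k,a}=\sum_{t'<t}|\phi^{t'}_{k,a}|,\qquad
G^t_{k,a}=\min_{a'\ge a}\chi_k(H^t_{k,a'}),\qquad
\omega^t_{k,a}=G^t_{k,a}-G^t_{k,a-1}.
\end{gather*}
Here $G^t_{k,-1}=0$, and $\chi_k$ equals $1$ on $[0,4^k]$, equals $0$ on $[2\cdot4^k,\infty)$, and is linear in between. The weight $\omega^t_{k,a}(x)$ is the share of $x$ currently served by tier $a$. Put $I^t_{k,0}=1$, and $I^t_{k,a}=\mathbf 1\{H^t_{k,a-1}>4^k\}$ for $a\ge1$. Directly from the definitions,
\begin{equation}\label{eq:gates}
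0\le\omega^t_{k,a}\le\min\{I^t_{k,a},\ \chi_k(H^t_{k,a})\},\qquad
\sum_a\omega^t_{k,a}=\chi_k(H^t_{k,A}).
\end{equation}
These weights can be computed for a new $x$, and they form part of the released predictor. The hand-over between tiers is gradual and is done separately at each level. Our proof that the predictor does not overfit uses both properties.

Algorithm~\ref{alg:main} follows the view of Frank--Wolfe as a game~\cite{AW}. Each record chooses a slope $u$ of its own loss, and the selections respond. We write $\ell^*(u,y)=\sup_s\{us-\ell(s,y)\}$, which is infinite for $|u|>1$, and $\bar\ell_f(x,y)=\ell(f(x),y)-\ell(0,y)$. The absolute constant $C_0$ is fixed in Appendix~\ref{pf:main}.

\begin{algorithm}[ht]
\caption{Private regression without a specified penalty}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$\alpha\in\{1,1/2,\dots,2^{-A}\}$}
\STATE Start with empty lists and $S_0=0$. Put $R_k=\alpha m/2^k$.
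\FOR{$t=1,\dots,m$}
\STATE Put $W_t=\alpha m\sum_{k,a}2^aI^t_{k,a}$. For each record compute
\[u_t(x_i,y_i)=\arg\max_u\bigl\{uS_{t-1}(x_i)-t\,\ell^*(u,y_i)-W_t(x_i)u^2/2\bigr\}.\]
\STATE For each $(k,a)$, toss a fresh coin $\xi^t_{k,a}\in\{0,1\}$ with mean $2^{-a}$. If it is $0$, put $\phi^t_{k,a}=0$. If it is $1$, obtain $\phi^t_{k,a}$ from Algorithm~\ref{alg:select} at level $k$ with
\[z_i=\mathbf 1\{H^t_{k,a}(x_i)<2\cdot4^k\},\qquad c_i=-u_t(x_i,y_i)\,\omega^t_{k,a}(x_i).\]
\STATE Put $v_t=\sum_{k,a}2^aR_k\,\omega^t_{k,a}\phi^t_{k,a}$ and $S_t=S_{t-1}+v_t$.
\ENDFOR
\STATE Put $f_\alpha=S_m/m$, $T_{k,a}=\sum_t\xi^t_{k,a}$ and $M_\alpha=\sum_{k,a}\alpha2^{a-k}T_{k,a}$.
\ENDFOR
\STATE Draw independent Laplace variables $Z_\alpha$ with scales $4JM_\alpha/(\epsilon n)$.
\RETURN $\hat f=f_{\hat\alpha}$, where $\hat\alpha$ minimizes $P_n\bar\ell_{f_\alpha}+Z_\alpha+\Lambda^{C_0}\alpha$.
\end{algorithmic}
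\end{algorithm}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main}, including the release of all its lists, is $(\epsilon,\delta)$-differentially private.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:privacy}. \qed
\end{proof}

\section{Application to logistic regression with indicator features}
\label{sec:logistic}

The weights $\omega$ make the output of Algorithm~\ref{alg:main} nonlinear in $x$. For the logistic loss $\ell(s,y)=\log(1+e^{-ys})$, $y\in\{-1,1\}$, they can be removed, because a smooth loss needs fewer rounds and so fewer records are retired. Let $[s]$ denote $s$ truncated to $[-\log n,\log n]$. Truncation keeps the fitted probabilities between $1/(n+1)$ and $n/(n+1)$.

\begin{theorem}\label{thm:logistic}
For the logistic loss and $x\in\{0,1\}^p$, there is a polynomial-time $(\epsilon,\delta)$-differentially private procedure that outputs $\hat\theta\in\R^p$ such that, for every $P$ and every $\theta\in\R^p$,
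\[
\E L\bigl([\hat\theta^Tx]\bigr)-L(\theta)\;\lesssim\;\sum_{j=1}^p|\theta_j|\min\Bigl\{d_j,\sqrt{\frac{d_j}{\epsilon n}}\Bigr\}+\frac1{\epsilon n}.
\]
Here $d_j=P(x_j=1)$, and the procedure does not know these frequencies.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:logistic}. \qed
\end{proof}

For any decomposition $\theta=\theta'+\theta''$, the sum in Theorem~\ref{thm:logistic} is at most
\[
\Bigl(\norm{\theta'}_1\max_j\sqrt{d_j}+\norm{\theta''}_2\sqrt{\textstyle\sum_jd_j}\Bigr)\Big/\sqrt{\epsilon n}.
\]
So one release competes with every point on the two-parameter elastic-net path, and neither parameter has to be chosen by the analyst.

\section{Application to GWAS models}
\label{sec:gwas}

Suppose that $M$ SNPs are typed. Take as features the indicators of all genotype combinations at up to $K$ SNPs, together with the constant $1$. Then $p\le(3M+1)^K$, and the linear span contains all main effects and all interactions of order at most $K$. For $K=2$ this includes the multiplicative model studied in~\cite{Yu}. For fixed $K$ the procedure runs in polynomial time, and its error bound depends on $M$ only through $\log M$. Nothing is assumed about linkage disequilibrium, and since there is no marginal screen, interactions without main effects are covered.

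Consider a polygenic model with $s$ causal combinations, each of frequency at most $d$ and with $|\theta_j|\le(sd)^{-1/2}$. This scaling keeps the total signal $\sum_j\theta_j^2d_j$ bounded. Theorem~\ref{thm:logistic} gives excess risk $\lesssim\sqrt{s/(\epsilon n)}$, so about $s/\epsilon$ participants suffice however rare the variants are. A bound in terms of $\norm{\theta}_1\norm{x}_\infty/\sqrt n$ needs $s/d$ participants before it says anything. The next result shows that $s/\epsilon$ is the right number, and that Theorems~\ref{thm:main} and~\ref{thm:logistic} are tight up to logarithms.

\begin{proposition}\label{prop:lower}
Let $\delta\le\epsilon$, $d=1/(4m)$ and $s\le\min\{p,4m\}$. Let $x$ equal each of the unit vectors $e_1,\dots,e_s$ with probability $d$, and $0$ otherwise. Let $y$ follow the logistic model with $\theta\in\{-1,1\}^s\times\{0\}^{p-s}$. Then $\rho_m(\theta)\le sd$, and every $(\epsilon,\delta)$-differentially private procedure has, for some such $\theta$,
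\[
\E L(\hat f)-L(\theta)\ge sd/40 .
\]
\end{proposition}
\begin{proof}
The first claim is~\eqref{eq:rj}. Draw $\theta$ uniformly and fix $j\le s$. The data sets under $\theta_j=1$ and $\theta_j=-1$ can be coupled so that they differ only in the records with $x=e_j$, of which there are $nd$ on average. Changing one record moves the output law by at most $1-e^{-\epsilon}+\delta\le2\epsilon$ in total variation. The two output laws are therefore within $2\epsilon nd\le1/2$ of each other, and $\theta_j\hat f(e_j)\le0$ with probability at least $1/4$.

The conditional excess risk at each $x$ is a Kullback--Leibler divergence, hence non-negative. When $\theta_j\hat f(e_j)\le0$, Pinsker's inequality bounds it below at $e_j$ by $2(\frac{e}{1+e}-\frac12)^2>\frac1{10}$. Summing over $j$ completes the proof. \qed
\end{proof}

For $s=4m$ the excess risk is at least $1/40$, while $\rho_{m'}(\theta)\le2\sqrt{m/m'}$ for every $m'$. Hence $m=\lceil\epsilon n\rceil$ cannot be replaced in Theorem~\ref{thm:main} by a sample size that is larger by more than logarithmic factors.

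\section{Conclusions}

Private penalized regression need not be designed one penalty at a time. For all sign-symmetric penalties and all convex Lipschitz losses, one efficient procedure attains the non-private Rademacher bound with $n$ replaced by $\epsilon n$, up to logarithmic factors and an additive $1/(\epsilon n)$. For GWAS this gives a private risk model on all SNPs and their low-order interactions, with no screening and no penalty to tune.

Our guarantees concern prediction and do not by themselves identify causal SNPs. They use $\delta>0$, whereas the method of~\cite{Yu} builds on a purely private mechanism. The powers of $\Lambda$ are large, and we have not tested the procedure on data. Faster rates are available under extra structure, such as low rank, or a smooth loss with uniformly bounded features and small $\epsilon$~\cite{Arora,TTZ}. We make no claim about penalties that are not sign-symmetric.

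\begin{thebibliography}{99}
\small
\bibitem{Homer} Homer, N., et al.: Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. PLoS Genetics 4(8) (2008)
\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. TCC (2006)
\bibitem{Yu} Yu, F., Rybar, M., Uhler, C., Fienberg, S.E.: Differentially-private logistic regression for detecting multiple-SNP association in GWAS databases. arXiv:1407.8067 (2014)
\bibitem{CMS} Chaudhuri, K., Monteleoni, C., Sarwate, A.D.: Differentially private empirical risk minimization. JMLR 12 (2011)
\bibitem{KST} Kifer, D., Smith, A., Thakurta, A.: Private convex empirical risk minimization and high-dimensional regression. COLT (2012)
\bibitem{CV} Chaudhuri, K., Vinterbo, S.: A stability-based validation procedure for differentially private machine learning. NeurIPS (2013)
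\bibitem{JT} Jain, P., Thakurta, A.: (Near) dimension independent risk bounds for differentially private learning. ICML (2014)
\bibitem{Song} Song, S., Steinke, T., Thakkar, O., Thakurta, A.: Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783 (2020)
\bibitem{Arora} Arora, R., Bassily, R., Guzm\'an, C., Menart, M., Ullah, E.: Differentially private generalized linear models revisited. arXiv:2205.03014 (2022)
\bibitem{TTZ} Talwar, K., Thakurta, A., Zhang, L.: Nearly optimal private LASSO. NeurIPS (2015)
\bibitem{Asi} Asi, H., Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML (2021)
\bibitem{BGM} Bassily, R., Guzm\'an, C., Menart, M.: Differentially private stochastic optimization: new results in convex and non-convex settings. NeurIPS (2021)
\bibitem{TTZ14} Talwar, K., Thakurta, A., Zhang, L.: Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417 (2014)
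\bibitem{KJ} Kasiviswanathan, S.P., Jin, H.: Efficient private empirical risk minimization for high-dimensional learning. ICML (2016)
\bibitem{BGN} Bassily, R., Guzm\'an, C., Nandi, A.: Non-Euclidean differentially private stochastic convex optimization. COLT (2021)
\bibitem{Mangold} Mangold, P., Bellet, A., Salmon, J., Tommasi, M.: High-dimensional private empirical risk minimization by greedy coordinate descent. AISTATS (2023)
\bibitem{TS} Tanzawa, H., Sakata, A.: Stabilizing private LASSO under heterogeneous covariates via anisotropic objective perturbation. arXiv:2605.01492 (2026)
\bibitem{GC} Gu, J., Cai, T.T.: Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867 (2026)
\bibitem{KKW} Kempka, M., Kot{\l}owski, W., Warmuth, M.K.: Adaptive scale-invariant online algorithms for learning linear models. ICML (2019)
\bibitem{BM} Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3 (2002)
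\bibitem{BST} Bassily, R., Smith, A., Thakurta, A.: Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS (2014)
\bibitem{MT} McSherry, F., Talwar, K.: Mechanism design via differential privacy. FOCS (2007)
\bibitem{Gupta} Gupta, A., Ligett, K., McSherry, F., Roth, A., Talwar, K.: Differentially private combinatorial optimization. SODA (2010)
\bibitem{KMS} Kaplan, H., Mansour, Y., Stemmer, U.: The sparse vector technique, revisited. COLT (2021)
\bibitem{CL} Cohen, E., Lyu, X.: The target-charging technique for privacy analysis across interactive computations. NeurIPS (2023)
\bibitem{FZ} Feldman, V., Zrnic, T.: Individual privacy accounting via a R\'enyi filter. NeurIPS (2021)
\bibitem{AW} Abernethy, J., Wang, J.-K.: On Frank--Wolfe and equilibrium computation. NeurIPS (2017)
\bibitem{Pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B.~Maurey. S\'eminaire d'Analyse Fonctionnelle (1980--81)
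\bibitem{BT} Bercu, B., Touati, A.: Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab. 18 (2008)
\bibitem{MV} Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Invent. Math. 152 (2003)
\bibitem{SST} Srebro, N., Sridharan, K., Tewari, A.: Smoothness, low noise and fast rates. NeurIPS (2010)
\end{thebibliography}

\appendix
\section{Proofs}

We use without comment that $2\le m\le\min\{n,2\epsilon n\}$, $m\le2^A<2m$, $J\le\min\{n,\Lambda\}$ and $e^\Lambda\ge(n|\Phi|/\delta)^{20}$. We also use the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\mathbb P(Y>2\E Y+u)\le e^{-u},\qquad\mathbb P(Y<\tfrac12\E Y-u)\le e^{-u}
\end{equation}
for a sum $Y$ of independent $[0,1]$-valued variables.

\subsection{Proof of Theorem~\ref{thm:privacy}}
\label{pf:privacy}

\begin{proof}[of Theorem~\ref{thm:privacy}]
Let $D\sim D'$ differ in record $i$. Consider the transcript of all coins and all draws made before the Laplace step. Let $Q_D$ be its law on $D$, and let $Q_0$ be its law when $c_i$ and $z_i$ are always set to zero. The law $Q_0$ is the same for $D$ and $D'$.

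The pair $(c_j,z_j)$ depends only on record $j$ and the past transcript, and $|c_j|\le z_j$ by~\eqref{eq:gates}. Given the past, record $i$ therefore changes the score of $\phi$ by at most $z_i|\phi(x_i)|$, and it does not change the score of $\bot$. So $Q_D$ and $Q_0$, in either order, are related as in Proposition~\ref{prop:charge}, with $|\zeta(\phi)|\le\eta_kz_i|\phi(x_i)|$ and with $\zeta=0$ for $\bot$ and for the coins.

If an outcome has $\zeta\ne0$, then $H_{k,a}(x_i)$ was below $2\cdot4^k$ and now increases by one. This happens at most $2\cdot4^k$ times for each $(\alpha,k,a)$. We may thus take $\eta=\epsilon/\Lambda^3$ and $V=2J^3\eta^2$. For $\gamma=1+\Lambda/\epsilon$ we have $\gamma\eta\le1/2$ and $\gamma^2V\le8/\Lambda\le1$. By Markov's inequality, for either order $(Q,Q')$ of the two laws,
\[
Q'\bigl(Q'/Q>e^{\epsilon/4}\bigr)\le e^{-(\gamma-1)\epsilon/4}\,\E_Q(Q'/Q)^\gamma\le e^{1-\Lambda/4}\le\delta/3 .
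\]
Hence $Q'(S)\le e^{\epsilon/4}Q(S)+\delta/3$ for every event $S$. Passing from $Q_D$ to $Q_0$ to $Q_{D'}$ shows that the transcript is $(\epsilon/2,\delta)$-differentially private.

The transcript determines $f_\alpha$ and $M_\alpha$, and $|f_\alpha|\le M_\alpha$ everywhere. So $P_n\bar\ell_{f_\alpha}$ has sensitivity at most $2M_\alpha/n$, and the $J$ noisy values are together $\epsilon/2$-differentially private. Basic composition completes the proof. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

The first lemma splits a linear predictor into levels.

\begin{lemma}\label{lem:digits}
If $\alpha\ge14J\rho_m(\theta)$, there are functions $g_k\in R_k\,\mathrm{conv}(\Phi_k)$, $0\le k\le A$, such that $g=\sum_kg_k$ satisfies $L(g)\le L(\theta)+\alpha$.
\end{lemma}
\begin{proof}[of Lemma~\ref{lem:digits}]
Let $\psi(d)=\min\{d,\sqrt{d/m}\}$. We first show that
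\begin{equation}\label{eq:digits}
\sum_l2^l\psi(P|\phi_{j,l}|)\le7Jr_j .
\end{equation}
Let $t_l=P(|x_j|\ge2^l)\ge P|\phi_{j,l}|$. If $Y$ is binomial with mean $\mu>0$, H\"older's inequality gives
\[
\E\sqrt Y\ge\mu^{3/2}(\E Y^2)^{-1/2}\ge\mu/\sqrt{1+\mu}\ge\min\{\mu,\sqrt\mu\}/\sqrt2 .
\]
Taking for $Y$ the number of $i\le m$ with $|x_{ij}|\ge2^l$ yields $2^l\psi(t_l)\le\sqrt2\,r_j$ for each $l$.

Suppose that some $t_l$ exceeds $1/m$, and let $l^*$ be the largest such index. Then $2^{l^*}/m\le\sqrt2\,r_j$. The terms with $l\le l^*-A$ sum to at most $2^{l^*-A+1}\le2\sqrt2\,r_j$. Those with $l^*-A<l\le l^*$ sum to at most $\sqrt2Ar_j$. If instead $t_l\le1/m$, then $\mathbb P(\max_i|x_{ij}|\ge2^l)\ge mt_l/2$, so these terms sum to at most $\frac4m\E\max_i|x_{ij}|\le4r_j$. This proves~\eqref{eq:digits}.

Now expand $\theta^Tx=\sum_{j,l}\theta_j2^l\phi_{j,l}(x)$. Discard the digits of frequency $d\le1/m$. By~\eqref{eq:digits}, this changes the risk by at most $7J\rho_m(\theta)\le\alpha$. Assign every other digit to the least $k$ with $d\le4^k/m$, so that $2^k/m\le2\psi(d)$. Let $g_k$ collect the terms assigned to $k$. The absolute values of its coefficients sum to at most $(m/2^k)\cdot14J\rho_m(\theta)\le R_k$. Since $\Phi_k$ is symmetric and contains $0$, the claim follows. \qed
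\end{proof}

The second lemma is a standard follow-the-regularized-leader estimate for one record, whose label we omit.

\begin{lemma}\label{lem:regret}
Let $v_1,\dots,v_T$ be real numbers with partial sums $S_t$, and let $0\le W_1\le\dots\le W_T$. Let $u_t$ maximize $uS_{t-1}-t\ell^*(u)-W_tu^2/2$. Suppose either that $W_1>0$ and $\mu_t=W_t$, or that $\ell$ is logistic, all $W_t=0$ and $\mu_t=4t$. Then for every $s\in\R$,
\[
T\ell(S_T/T)\le T\ell(s)+\sum_tu_t(v_t-s)+\frac{W_T}2+\sum_t\frac{v_t^2}{2\mu_t}.
\]
\end{lemma}
\begin{proof}[of Lemma~\ref{lem:regret}]
Let $\Psi_t(S)=\max_u\{uS-t\ell^*(u)-W_tu^2/2\}$ and $\Psi_0(0)=0$. In the first case $\Psi_t$ is the conjugate of a $W_t$-strongly convex function. In the second case $\Psi_t(S)=t\ell(S/t)$. In both cases $\Psi_t'$ is $1/\mu_t$-Lipschitz and $\Psi_t'(S_{t-1})=u_t$, so
\[
\Psi_t(S_t)\le\Psi_t(S_{t-1})+u_tv_t+v_t^2/(2\mu_t).
\]
Because $W_t$ is non-decreasing,
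\[
\Psi_t(S_{t-1})\le\Psi_{t-1}(S_{t-1})-\ell^*(u_t)\le\Psi_{t-1}(S_{t-1})+\ell(s)-u_ts .
\]
Sum over $t$. Since $\ell^*$ is infinite outside $[-1,1]$, we also have $\Psi_T(S_T)\ge T\ell(S_T/T)-W_T/2$. \qed
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that (i) $nP_n|\phi|\le2nP|\phi|+\Lambda$ for all $\phi\in\Phi$, and that (ii) every draw in a call of Algorithm~\ref{alg:select} has a score within $\Delta_k$ of the largest score. Then the output $\phi$ satisfies
\[
N(\phi)\lesssim n4^k/m,\qquad\max_{\phi'\in\Phi_k}\Gamma(\phi')-\Gamma(\phi)\lesssim n2^k/m .
\]
\end{lemma}
\begin{proof}[of Lemma~\ref{lem:select}]
Let $\phi^*\in\Phi_k$ attain the maximum $\Gamma^*\le n$. By (i) and $\Lambda\le\Delta_k$, we have $N_k-N(\phi^*)\ge2\Delta_k$. So by (ii), $\bot$ can be drawn at threshold $\tau$ only if $\Gamma^*\le\tau+\Delta_k$.

If the call stops at $\tau$, it follows that $\Gamma^*\le\tau+1+\Delta_k$. The output has score at least $-\Delta_k$, so $\Gamma(\phi)\ge\tau-\Delta_k\ge\Gamma^*-3\Delta_k$ and $N(\phi)\le N_k+\Delta_k$. If the loop never stops, then $\Gamma^*\le1+\Delta_k$ and the zero function satisfies the same two bounds. Finally, $\Delta_k=2^k\Lambda^4/\epsilon\lesssim n2^k/m$. \qed
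\end{proof}

The last lemma controls overfitting. Given any array $(\phi^t_{k,a})$ of elements of $\Phi$, define the \emph{loads}
\[
h_{k,a}=\min\{H^{m+1}_{k,a}/4^k,\ 2\}.
\]
Let $\kappa$ be a fixed power of $\Lambda$. Call the array \emph{regular} if, for all $(k,a)$, list $(k,a)$ has at most $\kappa m2^{-a}$ nonzero entries and $P_nh_{k,a}\le\kappa2^{-a}$.

\begin{lemma}\label{lem:gen}
Fix $\alpha>0$, numbers $|\beta_{k,a}|\le\alpha2^{a-k}$, and any loss that is $1$-Lipschitz in the prediction. Let $w$ stand for either $\omega$ or $G$. With probability at least $1-2J^2e^{-\Lambda}$ over the sample, every regular array satisfies $Ph_{k,a}\lesssim2^{-a}$ for all $(k,a)$, and
\[
(P-P_n)\bar\ell_f\lesssim\alpha,\qquad\text{where}\quad f=\sum_{k,a}\beta_{k,a}F_{k,a},\quad F_{k,a}=\sum_tw^t_{k,a}\phi^t_{k,a}.
\]
\end{lemma}
\begin{proof}[of Lemma~\ref{lem:gen}]
\emph{Step 1: population loads.} Lists with at most $\kappa m2^{-a}$ nonzero entries give at most $|\Phi|^{\kappa m2^{-a}}$ different functions $h_{k,a}$, each with values in $[0,2]$. By~\eqref{eq:chernoff} and a union bound, except with probability $J^2e^{-\Lambda}$, all of them satisfy
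\[
Ph_{k,a}\le2P_nh_{k,a}+4(\kappa m2^{-a}\log|\Phi|+\Lambda)/n .
\]
Writing $\nu=P+P_n$, we get $\nu h_{k,a}\lesssim2^{-a}$ for every regular array.

\emph{Step 2: thinning one component.} We adapt Maurey's sampling argument~\cite{Pisier}. Fix $(k,a)$, omit the index $k$, and put $B=4^k$. The function $F_a$ depends only on the lists of tiers $a'\ge a-1$. Let $\pi\in(0,1]$. If $\pi\ge1/B$, keep each entry of these lists independently with probability $\pi$, multiply the kept entries by $1/\pi$, and set the others to zero. Let $\hat\phi$, $\hat H$, $\hat w$ and $\hat F_a$ be computed from the thinned lists. If $\pi<1/B$, put $\hat F_a=0$. We claim that, for every $x$,
\begin{equation}\label{eq:thin}
\E\bigl(F_a(x)-\hat F_a(x)\bigr)^2\le\frac{1000B}{\pi}\sum_{a'\ge a-1}h_{a'}(x).
\end{equation}

Fix $x$. Call round $t$ a \emph{hit} of tier $a'$ if $\phi^t_{a'}(x)\ne0$, and call the first $Bh_{a'}(x)$ hits \emph{early}. As $w^t_a\le\chi(H^t_a)$, only early hits contribute to $F_a$, so $|F_a|\le Bh_a\le2B$. This proves~\eqref{eq:thin} when $\pi<1/B$.

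Now let $\pi\ge1/B$. Let $U_{a'}$ be the largest value of $|\hat H_{a'}-H_{a'}|$ up to and including the update made at the last early hit. This difference is a martingale with $Bh_{a'}$ increments of variance at most $1/\pi$. Doob's inequality gives $\E U_{a'}^2\le4Bh_{a'}/\pi$. For all $t$ we have
\[
|\chi(H^t_{a'})-\chi(\hat H^t_{a'})|\le U_{a'}/B .
\]
Through the last early hit, this holds because $\chi$ is $1/B$-Lipschitz. Afterwards, either neither counter moves again, or $\chi(H_{a'})$ stays at $0$ while $\chi(\hat H_{a'})$ can only decrease. With $U=\max_{a'\ge a-1}U_{a'}$, it follows that $|w^t_a-\hat w^t_a|\le\min\{1,2U/B\}$. Write
\[
F_a-\hat F_a=\sum_tw^t_a(\phi^t_a-\hat\phi^t_a)+\sum_t(w^t_a-\hat w^t_a)\hat\phi^t_a .
\]
The first sum has independent centered terms and second moment at most $Bh_a/\pi$. In the second sum, the early hits have total mass $\sum|\hat\phi^t_a|\le2B+U$. At later hits $w^t_a=0$, and $\hat w^t_a\ne0$ requires $\hat H^t_a<2B$. The later hits that contribute therefore have mass at most $2B+1/\pi\le3B$. So the second sum is at most $\min\{1,2U/B\}(5B+U)\le11U$ in absolute value. The left side of~\eqref{eq:thin} is thus at most $2Bh_a/\pi+242\,\E U^2$, which proves the claim.

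\emph{Step 3: approximations of $f$.} For $0\le j<A$, thin each component separately with $\pi=\min\{1,2^{a-j}\}$. For a regular array, the expected number of kept nonzero entries is $\lesssim\pi m2^{-a}\le m2^{-j}$. If $\pi=1$ there is no error. Otherwise~\eqref{eq:thin} and Step~1 give
\[
\E\,\nu\bigl(\beta_{k,a}(F_{k,a}-\hat F_{k,a})\bigr)^2\lesssim\alpha^24^{a-k}\cdot\frac{4^k}{2^{a-j}}\cdot2^{-a}=\alpha^22^j .
\]
By Markov's inequality, some realization meets both bounds up to a factor of $3$. Summing the $J^2$ components gives a function $f^{(j)}$ with
\begin{equation}\label{eq:approx}
\nu(f-f^{(j)})^2\lesssim\alpha^22^j,\qquad f^{(0)}=f .
\end{equation}
A kept entry is described by its round, its tier and an element of $\Phi$. Hence $f^{(j)}$ lies in a family $\mathcal F_j$ that does not depend on the sample and has $\log|\mathcal F_j|\lesssim m2^{-j}$.

Put $f^{(A)}=0$ and $\mathcal F_A=\{0\}$. Since $|F_{k,a}|$ is bounded both by $\kappa m2^{-a}$ and by $4^kh_{k,a}$, we have $\nu(\beta_{k,a}F_{k,a})^2\lesssim\alpha^2m$. So~\eqref{eq:approx} also holds for $j=A$.

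\emph{Step 4: chaining.} For all real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. As in~\cite{BT}, it follows that for any bounded function $q$ of a record and any $\lambda>0$,
\[
\E\exp\bigl(n\lambda(P-P_n)q-\tfrac n2\lambda^2\nu q^2\bigr)\le1 .
\]
Take $\lambda=1/(\alpha2^j)$ and a union bound over $q=\bar\ell_{f'}-\bar\ell_{f''}$ with $f'\in\mathcal F_j$ and $f''\in\mathcal F_{j+1}$. Except with probability $Ae^{-\Lambda}$, for all $j<A$ and all such $q$,
\[
(P-P_n)q\le\frac{\nu q^2}{\alpha2^{j+1}}+\frac{\alpha2^j}n\bigl(\log|\mathcal F_j|+\log|\mathcal F_{j+1}|+\Lambda\bigr).
\]
For $f'=f^{(j)}$ and $f''=f^{(j+1)}$, the first term is $\lesssim\alpha$ by~\eqref{eq:approx} and the Lipschitz property. The second is $\lesssim\alpha m/n\le\alpha$. Summing over $j$ proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:privacy}. There are at most $J^3m$ calls of Algorithm~\ref{alg:select}, each costing $O(n|\Phi|)$ operations, and there are $Jmn$ slopes to compute. This gives the running time.

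\emph{The good event.} Consider conditions (i) and (ii) of Lemma~\ref{lem:select} for all calls, together with (iii) $T_{k,a}\le2m2^{-a}+\Lambda$ for all $(\alpha,k,a)$, and (iv) each $|Z_\alpha|$ is at most $\Lambda$ times its scale. When they hold, $T_{k,a}\lesssim m2^{-a}$, $M_\alpha\lesssim\alpha m$ and $|Z_\alpha|\lesssim\alpha$. A record is counted in $N(\phi^t_{k,a})$ exactly at its first $2\cdot4^k$ hits, so Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:load}
P_nh_{k,a}=\frac1{n4^k}\sum_tN(\phi^t_{k,a})\lesssim\frac{T_{k,a}}m\lesssim2^{-a}.
\end{equation}
The arrays are therefore regular for a suitable fixed power $\kappa$ of $\Lambda$. Let $\mathcal E$ be the event that (i)--(iv) hold and that, for each $\alpha$, the conclusion of Lemma~\ref{lem:gen} holds with $w=\omega$ and $\beta_{k,a}=\alpha2^{a-k}$.

There are at most $n^5$ draws, and each violates (ii) with conditional probability at most $(|\Phi|+1)e^{-\Lambda}$. With~\eqref{eq:chernoff} for (i) and (iii), we obtain $\mathbb P(\mathcal E^c)\le7n^5|\Phi|e^{-\Lambda}\le n^{-15}$. The quantities that we bound on $\mathcal E$ below are always $O(n^4)$. So $\mathcal E^c$ contributes $O(1/n)=O(\alpha)$ to their expectations.

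\emph{Empirical risk.} Suppose that $14J\rho_m(\theta)\le1$, and let $\alpha$ be the least grid value with $\alpha\ge14J\rho_m(\theta)$. Then $\alpha\lesssim\rho_m(\theta)+1/m$. Take $g=\sum_kg_k$ from Lemma~\ref{lem:digits}. By~\eqref{eq:gates} and the Cauchy--Schwarz inequality,
\[
v_t^2\le W_t\sum_{k,a}\alpha m2^aI^t_{k,a}\,4^{-k}\omega^t_{k,a}|\phi^t_{k,a}| .
\]
Since $I^t_{k,a}\le I^m_{k,a}$ and $\sum_t\omega^t_{k,a}|\phi^t_{k,a}|\le2\cdot4^k$, we get $\sum_tv_t^2/W_t\le2W_m$ at every $x$. Apply Lemma~\ref{lem:regret} to each record with $s=g(x_i)$ and average:
\begin{equation}\label{eq:emp}
P_n\bar\ell_{f_\alpha}-P_n\bar\ell_g\le\frac1m\sum_tP_n[u_t(v_t-g)]+\frac3{2m}P_nW_m .
\end{equation}
For $a\ge1$ we have $I^m_{k,a}\le h_{k,a-1}$. By~\eqref{eq:load}, the last term of~\eqref{eq:emp} is therefore $\lesssim\alpha$ on $\mathcal E$.

The coin $\xi^t_{k,a}$ has mean $2^{-a}$ and is independent of the sample and of the earlier rounds, which determine $u_t$ and $\omega^t_{k,a}$. Using the identity in~\eqref{eq:gates}, we obtain
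\begin{align*}
\E P_n[u_t(v_t-g)]={}&\E\sum_{k,a}2^a\xi^t_{k,a}\,P_n\bigl[u_t\omega^t_{k,a}(R_k\phi^t_{k,a}-g_k)\bigr]\\
&-\E\sum_kP_n\bigl[u_t(1-\chi_k(H^t_{k,A}))g_k\bigr].
\end{align*}
When $\xi^t_{k,a}=1$, the sample mean in the first line equals $(\Gamma(g_k)-R_k\Gamma(\phi^t_{k,a}))/n$, with $\Gamma$ extended linearly. On $\mathcal E$ this is $\lesssim R_k2^k/m=\alpha$ by Lemma~\ref{lem:select}. In the second line, $|u_tg_k|\le\alpha m$ and $0\le1-\chi_k(H^t_{k,A})\le h_{k,A}$. By~\eqref{eq:load}, each sample mean there is $\lesssim\alpha$ in absolute value on $\mathcal E$. As $g$ does not depend on the sample, taking expectations in~\eqref{eq:emp} yields
\begin{equation}\label{eq:emp2}
\E P_n\bar\ell_{f_\alpha}-P\bar\ell_g\lesssim\alpha .
\end{equation}

\emph{Choice of $\alpha$.} On $\mathcal E$, every grid value $\alpha'$ satisfies $(P-P_n)\bar\ell_{f_{\alpha'}}+|Z_{\alpha'}|\le\Lambda^{C_0}\alpha'$ and $|Z_{\alpha'}|\le\Lambda^{C_0}\alpha'$ for an absolute constant $C_0$. This is the constant used in Algorithm~\ref{alg:main}; none of the preceding estimates depends on it. Hence, on $\mathcal E$,
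\[
P\bar\ell_{\hat f}\le P_n\bar\ell_{f_{\hat\alpha}}+Z_{\hat\alpha}+\Lambda^{C_0}\hat\alpha\le P_n\bar\ell_{f_\alpha}+2\Lambda^{C_0}\alpha .
\]
Together with~\eqref{eq:emp2} and Lemma~\ref{lem:digits}, this gives $\E L(\hat f)-L(\theta)\lesssim\alpha\lesssim\rho_m(\theta)+1/m$.

If $14J\rho_m(\theta)>1$, apply this result to the zero vector and use $L(0)-L(\theta)\le1\lesssim\rho_m(\theta)$. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\label{pf:minimax}

\begin{proof}[of Corollary~\ref{cor:minimax}]
By Corollary~\ref{cor:rad} it suffices to show $\Rad_m(\Theta)\lesssim\mathcal M_m+1/m$, which follows from standard arguments. Fix $x_1,\dots,x_m\in\mathcal X$. A set of these points is \emph{$t$-shattered} if there are numbers $c_i$ such that, for every sign pattern $\sigma$, some $\theta\in\Theta$ has $\sigma_i(\theta^Tx_i-c_i)\ge t$ on the set. Let $v=v(t)\le m$ be the size of a largest such set, and suppose $v\ge1$.

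Half the difference of the witnesses for $\sigma$ and $-\sigma$ lies in $\Theta$, so we may take $c_i=0$. The convex hull of the witnesses' value vectors then has support function at least $t\norm{\cdot}_1$, and so contains $[-t,t]^v$. Thus for each $\sigma$ some $\theta\in\Theta$ has $\theta^Tx_i=t\sigma_i$ on the set.

Let $x$ be uniform on the set. Given $x=x_i$, let $y\in\{-t,t\}$ have mean $\gamma t\sigma_i$, where $\gamma=\frac14\sqrt{v/m}$. The prediction $t\sigma_i$ is optimal at $x_i$, and any prediction $s$ with $\sigma_is\le0$ has conditional excess risk at least $\gamma t$. Flipping one sign changes the law of $m$ records by a Kullback--Leibler divergence of $\frac mv\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac16$, hence by less than $1/2$ in total variation. For uniform $\sigma$, any procedure therefore misses each sign with probability at least $1/4$. So $\mathcal M_m\ge\gamma t/4$, that is,
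\[
v(t)\le256\,m\mathcal M_m^2/t^2 .
\]

Mendelson and Vershynin~\cite[Theorem~1]{MV} proved that the $L_2$ covering numbers of a class bounded by $1$ satisfy $\log\mathcal N(t)\le Cv(ct)\log(2/t)$ for $0<t<1$, with absolute constants $C,c>0$. Dudley's bound (see~\cite{SST}) says that the Rademacher average on $x_1,\dots,x_m$ is at most $4/m+Cm^{-1/2}\int_{1/m}^1\sqrt{\log\mathcal N(t)}\,dt$. This is $\lesssim1/m+\mathcal M_m$. Averaging over $x_1,\dots,x_m$ finishes the proof. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logistic}}
\label{pf:logistic}

\begin{proof}[of Theorem~\ref{thm:logistic}]
\emph{The procedure.} Here $b=0$ and $\Phi=\{0,\pm x_1,\dots,\pm x_p\}$. For $\alpha=2^{-a}$, modify Algorithm~\ref{alg:main} as follows. Run $T=\lceil\alpha m\rceil\le3\alpha m$ rounds. Use only the lists of tier $a$, and call Algorithm~\ref{alg:select} for each level in every round. Call record $i$ \emph{active} in round $t$ if $H^t_{k,a}(x_i)<4^k$ for all $k$. Put
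\[
z_i=\mathbf 1\{i\text{ is active}\},\qquad c_i=-z_i\,\ell'(S_{t-1}(x_i)/t,\,y_i),\qquad v_t=\sum_kR_k\phi^t_{k,a}.
\]
Then $f_\alpha=S_T/T$ is linear in $x$, and $|f_\alpha|\le M_\alpha:=2\alpha m$. Choose $\hat\alpha$ as before, but with the truncated loss $\ell^\circ(s,y)=\ell([s],y)$, and output the coefficients of $f_{\hat\alpha}$. Each list charges a record at most $4^k$ times, so the proof of Theorem~\ref{thm:privacy} applies.

\emph{Empirical risk.} Assume conditions (i) and (ii) of Lemma~\ref{lem:select} for all calls. Call a record \emph{retired} if one of its counters $H_{k,a}$ ever reaches $4^k$. For the first counter to do so, all $4^k$ hits occurred while the record was active. The number of retired records is therefore at most
\[
\sum_k4^{-k}\sum_tN(\phi^t_{k,a})\lesssim Tn/m\lesssim\alpha n .
\]
Every hit of an unretired record is counted in $N$, so also $P_nh_{k,a}\lesssim\alpha=2^{-a}$. Hence, for every grid value $\alpha$, the array is regular once it is padded with zeros.

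Now choose $\alpha$ and $g$ as in the proof of Theorem~\ref{thm:main}. Apply the logistic case of Lemma~\ref{lem:regret} to each record over the rounds in which it is active, and sum over the records. Since $\ell\ge0$,
\begin{align*}
T\sum_{i\text{ unretired}}\ell(f_\alpha(x_i),y_i)\le{}&T\sum_i\ell(g(x_i),y_i)+\sum_{t,k}\bigl(\Gamma(g_k)-R_k\Gamma(\phi^t_{k,a})\bigr)\\
&+\sum_{t,k}\frac{JR_k^2}{8t}N(\phi^t_{k,a}).
\end{align*}
By Lemma~\ref{lem:select}, the second term on the right is $\lesssim T\alpha n$ and the third is $\lesssim\alpha^2mn\le T\alpha n$. We have $\ell^\circ\le\ell+1/n$, and for the retired records we use $\ell^\circ\le\log(n+1)$. Therefore
\[
P_n\ell^\circ(f_\alpha(x),y)-P_n\ell(g(x),y)\lesssim\alpha .
\]

\emph{Generalization.} For any grid value $\alpha=2^{-a}$, let $\tilde f=\sum_k(R_k/T)\sum_tG^t_{k,a}\phi^t_{k,a}$. Since $R_k/T\le\alpha2^{a-k}$ and $\ell^\circ$ is $1$-Lipschitz, Lemma~\ref{lem:gen} gives $(P-P_n)\bar\ell^{\,\circ}_{\tilde f}\lesssim\alpha$ and $Ph_{k,a}\lesssim\alpha$. The functions $\tilde f$ and $f_\alpha$ agree unless some $h_{k,a}$ exceeds $1$. That event has probability $\lesssim\alpha$ under both $P$ and $P_n$, and $0\le\ell^\circ\le\log(n+1)$. So $(P-P_n)\bar\ell^{\,\circ}_{f_\alpha}\lesssim\alpha$ as well.

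The exceptional event, the choice of $\hat\alpha$ and the case $14J\rho_m(\theta)>1$ are handled exactly as in the proof of Theorem~\ref{thm:main}. This gives excess risk $\lesssim\rho_m(\theta)+1/m$, and~\eqref{eq:rj} turns it into the stated bound. \qed
\end{proof}

\end{document}
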